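\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Zz}{\mathcal Z}
\newcommand{\Nn}{\mathcal N}
\newcommand{\Aa}{\mathcal A}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Jh}{\widehat{\mathcal J}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\jet}{\operatorname{jet}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\argmin}{argmin}

\title{Learning from Small Snapshots:\\ an Error Floor for Inverse Entropic JKO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown potential moves $K$ populations by one Jordan--Kinderlehrer--Otto
(JKO) step, and $n$ particles are sampled from each population before and after
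the step. Can many populations compensate for few particles? Without entropic
regularization they can: a smooth finite-dimensional potential is estimated at
rate $(nK)^{-1/2}$, even when $n=1$. We show that with a small regularization
$\epsilon>0$ they cannot. In dimension $d$, for $n$ and $K$ polynomial in
$1/\epsilon$, the minimax error is
\[
    (nK)^{-1/2}+\min\{\epsilon,\ \epsilon^{1-d/2}/n\}
\]
up to a factor $\epsilon^{o(1)}$. The lower bound holds for every estimator,
already for the one-parameter family $\theta x_1^2$. For each $n$ we also
construct two parameters at distance $c_n\epsilon$, and two laws on populations,
under which the data have exactly the same distribution for all $K$. The upper
bound is attained by a bias-corrected Fenchel--Young estimator and needs no
regularity of the snapshots. For one population and smooth potentials, it
replaces the factor $e^{C/\epsilon}$ in the bound of Andrade, Peyr\'e, and Poon
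by the optimal factor $\epsilon^{-(d/4-1)_++o(1)}$, which their sharpened
estimator does not attain.
\end{abstract}

\tableofcontents

\section{Introduction}

Measurements of an evolving population are often destructive, so its dynamics
must be learned from unpaired snapshots. Andrade, Peyr\'e, and Poon~\cite{APP}
model two successive snapshots by an entropic JKO step, and estimate the
potential by minimizing a sharpened Fenchel--Young loss. For a
finite-dimensional potential and $n$ samples per snapshot, they prove an error
bound of order $e^{C/\epsilon}/\sqrt n$. They ask for sharper dependence on the
regularization and on the dimension. Their numerical section also adds the
losses of several pairs of snapshots, which raises the question of how much can
be gained by pooling.

This paper determines how far their guarantee can be improved for smooth
potentials, by any estimator and with independent pairs pooled. The limit comes
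from the entropic term itself. It shifts the moments of a snapshot by an amount
of order $\epsilon$, and this shift depends on how mass is arranged at scale
$\sqrt\epsilon$. The arrangement differs between populations, so it has to be
learned from the $n$ samples of each one. We construct populations in which the
part of the shift that cannot be learned imitates a change of potential. We then
give an estimator that removes the rest of the shift.

\subsection{Previous works}

\paragraph{Learning energies from snapshots.}
Bunne et al.~\cite{Bunne} and Terpin et al.~\cite{Terpin} fit the energy of the
JKO scheme~\cite{JKO} to snapshots. Persiianov et al.~\cite{Persiianov} minimize
the unregularized optimality gap. The closest result to ours is the inverse JKO
theorem of~\cite{APP}, which rests on the forward estimate of~\cite{APP2}. It
treats one pair of snapshots and comes without a lower bound. Yi, Balakrishnan,
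and Mena~\cite{Yi} find nonparametric minimax rates for the velocity of a curve
of densities. Their statistical term depends only on the total number of
particles, in contrast with the rate found here. Peyr\'e, Poon, and
Tron~\cite{PPT} study vanishing regularization in inverse optimal transport,
where the data are paired.

\paragraph{Statistical optimal transport.}
Rigollet and Stromme~\cite{RS} prove parametric rates for entropic transport
with constants exponential in $1/\epsilon$. Stromme~\cite{Stromme} obtains
polynomial constants by bounding reciprocal local masses through covering
numbers, and Lemma~\ref{lem:opt}(ii) uses the same idea. Leung, Okada, and
Wong~\cite{LOW} show that for $d>4$ the minimax rate for the quadratic entropic
\emph{cost} is $n^{-2/d}\wedge\epsilon^{1-d/4}n^{-1/2}$, up to logarithms. They
match moments along an affine family of marginals. In their problem the two
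marginals can be chosen freely. In ours they are tied by a nonlinear optimality
condition with a single free parameter, and finding an affine family compatible
with it is the main difficulty. Our pilot estimator is the semidual estimator
studied by H\"utter and Rigollet~\cite{HR} and by Divol, Niles-Weed, and
Pooladian~\cite{DNP}. We claim no novelty for the case $\epsilon=0$.

\paragraph{Rate--distortion theory and mixtures.}
The forward problem is a rate--distortion problem, or equivalently a
nonparametric maximum likelihood problem for a mixture; see Rigollet and
Weed~\cite{RW}. The optimality conditions that we use go back to
Blahut~\cite{Blahut}, Lindsay~\cite{Lindsay}, and Rose~\cite{Rose}.

\paragraph{Incidental parameters and moment matching.}
The populations are incidental parameters in the sense of Neyman and
Scott~\cite{NS}. In regular panel models the resulting bias of order $1/n$ can
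be removed, as in Hahn and Newey~\cite{HN}, although identification from short
panels can fail, as in Chamberlain~\cite{Chamberlain}. Here the term of order
$1/n$ is itself a minimax lower bound. Priors with matching moments are due to
Lepski, Nemirovski, and Spokoiny~\cite{LNS} and Cai and Low~\cite{CL}. Placing
them on atoms of mass about $1/n$ follows work on entropy estimation, such as Wu
and Yang~\cite{WY}.

\subsection{Contributions}

Section~\ref{sec:model} describes the model. The results are as follows.
\begin{itemize}
\item \textbf{An error floor.} Theorem~\ref{thm:lower} gives a lower bound for
all estimators, with a term that does not decrease with the number of
populations.
\item \textbf{Exact non-identifiability.} Theorem~\ref{thm:exact} shows that for
fixed $n$ no estimator is consistent as $K\to\infty$. Both theorems follow from
the construction in Proposition~\ref{prop:family}.
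\item \textbf{A matching estimator.} Theorem~\ref{thm:upper} attains the lower
bound up to $\epsilon^{o(1)}$. Proposition~\ref{prop:sharp} shows that the
sharpened estimator needs exponentially many samples in the same model, whatever
the sharpening weight.
\end{itemize}

\section{Inverse JKO over many populations}\label{sec:model}

This section defines the statistical problem and records the optimality
conditions used in both bounds.

Let $\Zz\subset\RR^d$ and $\Theta\subset\RR^S$ be compact and convex, and let
$V_\theta=\langle\theta,\phi\rangle$ for a feature map $\phi$. We call
$(\nu,\mu)\in\mathcal P(\Zz)^2$ a \emph{JKO pair for $\theta$} if
\begin{equation}\label{eq:jko}
\mu\in\argmin_{\mu'\in\mathcal P(\Zz)}
\big\{\langle V_\theta,\mu'\rangle+W_{2,\epsilon}^2(\mu',\nu)\big\},
\end{equation}
where $W_{2,\epsilon}^2(\mu,\nu)$ is the minimum of
$\int|x-y|^2d\pi+\epsilon\,\KL(\pi\mid\mu\otimes\nu)$ over couplings $\pi$ of
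$\mu$ and $\nu$. This is the model of~\cite{APP}, with the time step absorbed
into $\phi$.

\paragraph{Parametrization.}
We consider smooth potentials whose proximal map preserves the domain.

\begin{assumption}\label{ass}
The map $\phi$ belongs to $C^4(\RR^d;\RR^S)$. There is $\lambda>0$ such that,
for all $\theta\in\Theta$, the map $T_\theta=\mathrm{id}+\frac12\nabla V_\theta$
satisfies $\nabla T_\theta\succeq\lambda I$ on $\RR^d$ and
$T_\theta^{-1}(\Zz)\subset\Zz$.
\end{assumption}

\paragraph{Observations.}
Let $(\nu^k,\mu^k)$, $1\le k\le K$, be unknown JKO pairs for the same
$\theta^\star\in\Theta$. We observe $Y_i^k\sim\nu^k$ and $X_i^k\sim\mu^k$ for
$1\le i\le n$, all independent. For a fixed $\beta>0$, the pairs are called
\emph{admissible} if
\begin{equation}\label{eq:nondeg}
\frac1K\sum_{k=1}^K\int|\nabla V_v|^2\,d\mu^k\ge\beta|v|^2
\qquad\text{for all }v\in\RR^S.
\end{equation}
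For features of degree at most two, this follows from the covariance assumption
of~\cite{APP}. Indeed, in that case
$V_v(x)-V_v(x')=\frac12\langle\nabla V_v(x)+\nabla V_v(x'),x-x'\rangle$, so
$\operatorname{Var}_\mu V_v\le\frac12\operatorname{diam}(\Zz)^2\int|\nabla V_v|^2d\mu$.

The \emph{minimax error} $\Risk_\epsilon(n,K)$ is the infimum of those $\rho$ for
which some estimator satisfies
$\mathbb P(|\hat\theta-\theta^\star|>\rho)\le1/4$ for all $\theta^\star\in\Theta$
and all admissible pairs. The value of $\epsilon$ is known.

\paragraph{Running example: one quadratic feature.}
All lower bounds are proved for
\begin{equation}\label{eq:example}
\Zz=[-1,1]^d,\qquad V_\theta(x)=\theta x_1^2,\qquad\Theta=[0,2],\qquad\beta=1/4.
\end{equation}
Assumption~\ref{ass} holds, since $T_\theta$ multiplies the first coordinate by
$1+\theta$.

\subsection{Optimality conditions}

Set $c_\theta(x,y)=|x-y|^2+V_\theta(x)$. This function is strongly convex in
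$x$, with minimizer $T_\theta^{-1}y$. Define
\[
D_\theta(x,y)=c_\theta(x,y)-c_\theta(T_\theta^{-1}y,y),
\qquad \kappa_\theta=e^{-D_\theta/\epsilon}\in(0,1].
\]
Then $D_\theta(x,y)\asymp|y-T_\theta x|^2$, uniformly on $\Theta\times\Zz^2$.
Here and in Section~\ref{sec:upper}, constants depend only on
$\Zz,\Theta,\phi,\lambda,\beta$.

\begin{lem}[Structure of a JKO pair]\label{lem:opt}
Let $0<\epsilon\le1$ and $\nu,\mu\in\mathcal P(\Zz)$. Set
$p=\int\kappa_\theta(x,\cdot)\,d\mu(x)$ and $w=\nu/p$.
\begin{itemize}
\item[(i)] The pair $(\nu,\mu)$ is a JKO pair for $\theta$ if and only if
$\int\kappa_\theta(x,y)\,dw(y)\le1$ for all $x\in\Zz$. In that case the optimal
coupling is $\pi=\kappa_\theta\cdot(\mu\otimes w)$, and all minimizers
in~\eqref{eq:jko} give the same $p$, $\nu$-almost everywhere.
\item[(ii)] For a JKO pair and $(X,Y)\sim\pi$,
\[
\EE[Y\mid X]=T_\theta X,\qquad w(\Zz)\le C\epsilon^{-d/2},\qquad
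\EE D_\theta(X,Y)\le C\epsilon.
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) Minimize $\int D_\theta\,d\pi+\epsilon\,\KL(\pi\mid\mu\otimes\nu)$ jointly
over $\mu$ and over $\pi$ with second marginal $\nu$. For fixed $\pi$, the
unique best $\mu$ is the first marginal of $\pi$. This gives~\eqref{eq:jko} up
to a constant. For fixed $\mu$, the unique best $\pi$ is
$\kappa_\theta\cdot(\mu\otimes w)$, with value $-\epsilon\int\log p\,d\nu$. The
solutions of~\eqref{eq:jko} are thus the maximizers of the concave function
$\mu\mapsto\int\log p\,d\nu$. Its derivative in the direction $\delta_x-\mu$ is
$\int\kappa_\theta(x,\cdot)\,dw-1$. Uniqueness of $p$ follows from strict
concavity of the logarithm.

(ii) Replace $X$ by $X'=T_\theta^{-1}\EE[Y\mid X]\in\Zz$. This does not increase
the mutual information with $Y$. It strictly decreases $\EE c_\theta$ unless
$X'=X$ almost surely, which proves the first claim. Applying (i) at
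$x=T_\theta^{-1}y_0$, for $y_0\in\Zz$, shows that every cube of side
$\sqrt\epsilon$ has $w$-mass at most $C$. Summing over a grid of such cubes
bounds $w(\Zz)$, and gives
$\int D_\theta(x,y)\kappa_\theta(x,y)\,dw(y)\le C\epsilon$ for every $x\in\Zz$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We state the two lower bounds, reduce them to a one-dimensional construction,
and then carry out that construction.

\begin{thm}[Error floor]\label{thm:lower}
Consider the model~\eqref{eq:example} in any dimension $d\ge1$. Fix $A\ge1$ and
$\delta\in(0,1]$. There is $\epsilon_0=\epsilon_0(d,A,\delta)>0$ such that, for
$0<\epsilon\le\epsilon_0$ and $1\le n,K\le\epsilon^{-A}$,
\[
\Risk_\epsilon(n,K)\ \ge\ \frac{c}{\sqrt{nK}}
+\epsilon^{1+\delta}\min\Big\{1,\frac1{n\epsilon^{d/2}}\Big\},
\]
where $c>0$ is an absolute constant.
\end{thm}

\begin{thm}[Exact non-identifiability]\label{thm:exact}
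Consider the model~\eqref{eq:example}. For every $n$ there is $c_n>0$ with the
following property. For $0<\epsilon\le c_n$, there are finitely supported laws
$\mathsf P_0$ and $\mathsf P_1$ on admissible JKO pairs, for $\theta=0$ and
$\theta=c_n\epsilon$ respectively, such that
\[
\int\nu^{\otimes n}\otimes\mu^{\otimes n}\,d\mathsf P_0(\nu,\mu)
=\int\nu^{\otimes n}\otimes\mu^{\otimes n}\,d\mathsf P_1(\nu,\mu).
\]
In particular, $\Risk_\epsilon(n,K)\ge c_n\epsilon/2$ for every $K$.
\end{thm}

In all the pairs used for these theorems, the minimizer in~\eqref{eq:jko} is
unique and $\operatorname{Var}_\mu(\phi)$ is bounded below by an absolute
constant, as assumed in~\cite{APP}.

\subsection{Reduction to an affine family}

We build pairs $(\nu_s,\mu_s)$ that depend affinely on $s$ and solve the JKO
problem for two different parameters at alternating values of $s$. The law of a
small sample is a polynomial of low degree in $s$, and such a polynomial cannot
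detect the alternation.

\paragraph{Rescaling and certificates.}
Multiply all coordinates by $R=\sqrt{2/\epsilon}$, so that the domain is
$[-R,R]^d$. Let $\gamma$ be the standard Gaussian density and
$E_\theta(x)=e^{\theta x_1^2/2}$. Then $\kappa_\theta(x,y)$ equals
$\gamma(x-y)/E_\theta(x)$ times a positive function of $y$, which cancels in
Lemma~\ref{lem:opt}(i).

Call a bounded function $W\ge0$, supported in $[-R,R]^d$, a \emph{certificate}
for $(\theta,\mu)$ if $\gamma*W\le E_\theta$ on $[-R,R]^d$, with equality on
$\operatorname{supp}\mu$. In that case
\begin{equation}\label{eq:cert}
\nu=W\cdot\big(\gamma*(\mu/E_\theta)\big)
\end{equation}
is a probability density, and $(\nu,\mu)$ is a JKO pair for $\theta$. The
minimizer is unique, because $\gamma*(\mu/E_\theta)$ is analytic and determines
$\mu$.

Let $\chi=\one_{[-1,1]}/\int_{-1}^1\gamma$, so that $\gamma*\chi\le1$ with
equality at $0$. A one-dimensional certificate $w$ for $\mu$ gives the
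certificate $w\otimes\chi^{\otimes(d-1)}$ for $\mu\otimes\delta_0$. The added
coordinates of the samples have a fixed law. Hence one-dimensional examples
embed in every dimension.

\paragraph{Parameters.}
Fix an integer $L\ge2$. The construction has a small parameter $\eta$ and a
weight $M\ge1$. Set
\[
h=\sqrt{2\log(M/\eta)},\qquad t=\eta^2/M,\qquad\theta_0=0,\qquad\theta_1=t/R^2,
\]
and assume that
\begin{equation}\label{eq:regime}
R\ge1/\eta,\qquad h\le\eta^{-1/4}.
\end{equation}
In this section, constants depend only on $d$ and $L$, and $\eta$ is smaller
than such a constant. The symbol $o(1)$ refers to $\eta\to0$, uniformly in all
other quantities subject to~\eqref{eq:regime}. We write
$E_\sigma=E_{\theta_\sigma}$ for $\sigma\in\{0,1\}$, and note that $E_1-1=O(t)$
in $C^2([-R,R]^d)$.

\paragraph{A chain of heavy and light atoms.}
Let $\ell$ be the largest multiple of $6$ with $\ell h\le R/2$, and let $x_i=ih$
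for $|i|\le\ell$. Give weight $m_i=M$ to each even $i$. Split the odd indices
into $\ell/3$ consecutive triples. For $s\in[0,1/4]^{\ell/3}$, give the $b$th
triple the weights
\[
(1+s_b,\ 1-2s_b,\ 1+s_b).
\]
Then $\bar m=\sum_im_i$ does not depend on $s$, and $\sum_im_ix_i=0$. Set
\[
p_{\sigma,s}=\sum_i\frac{m_i}{E_\sigma(x_i)}\,\gamma(\cdot-x_i),\qquad
w^\circ=\tfrac12\one_{[-R,R]}+\tfrac12\sum_i\chi(\cdot-x_i).
\]
In the original coordinates, the normalized chain converges weakly to the
uniform law on $[-\frac12,\frac12]$, uniformly in $s$. So
$\int|\nabla\phi|^2d\mu\to1/3$ and $\operatorname{Var}_\mu\phi\to1/180$. In
particular, pairs built from such chains are admissible.

\paragraph{Priors.}
Let $\Nn=\{q/(4L):0\le q\le L\}$. For $a=q/(4L)$, let $\sigma(a)\in\{0,1\}$ be
the parity of $q$, and let $\Nn_\sigma=\{a:\sigma(a)=\sigma\}$. Let $\Pi_\sigma$
be the probability law on $\Nn_\sigma$ with masses $2^{1-L}\binom Lq$. The
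$L$th finite difference annihilates polynomials of degree less than $L$, so
$\Pi_0$ and $\Pi_1$ have the same moments of order less than $L$.

\medskip
The next proposition is the main ingredient. We write
$\jet_xF=(F(x),\nabla F(x))$.

\begin{prop}[One affine family for two potentials]\label{prop:family}
There is an affine map $s\mapsto f_s$ on $[0,1/4]^{\ell/3}$ such that $f_s\ge0$
is supported in $[-R,R]$ and, for all $s$, $b$ and $\sigma$,
\[
\int f_s=\bar m,\qquad\|\partial_{s_b}f_s\|_1\le C,\qquad
\|f_s/p_{\sigma,s}-w^\circ\|_\infty=o(1).
\]
Let $e_{\sigma,s}=\max_i|\jet_{x_i}(\gamma*(f_s/p_{\sigma,s})-E_\sigma)|$. The
map can be chosen to satisfy whichever of the following is desired.
\begin{itemize}
\item[(a)] For both values of $\sigma$ and all $s\in\Nn_\sigma^{\ell/3}$,
$e_{\sigma,s}\le CR^2\eta^L$.
\item[(b)] For both values of $\sigma$ and all $s=(a,\dots,a)$ with
$a\in\Nn_\sigma$, $e_{\sigma,s}=0$.
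\end{itemize}
\end{prop}

To use all $d$ dimensions, we place a chain above each point of the grid
$\Gamma=(\log R)\mathbb Z^{d-1}\cap[-R/2,R/2]^{d-1}$. Write $y=(y_1,y')$ and set
\[
\Aa=\{x_i\}_{|i|\le\ell}\times\Gamma,\qquad
\chi_z=\chi^{\otimes(d-1)}(\cdot-z),\qquad
W^\circ(y)=w^\circ(y_1)\sum_{z\in\Gamma}\chi_z(y').
\]
For $d=1$ there is a single chain and $W^\circ=w^\circ$. The following lemma is
proved in Appendix~\ref{app:cert}.

\begin{lem}[From jets to certificates]\label{lem:cert}
There is $c_0>0$ with the following property. Let $\widetilde W\ge0$ be
supported in $[-R,R]^d$, with $\|\widetilde W-W^\circ\|_\infty\le c_0$. Then
there is a function $W$ that is a certificate for $(\theta_\sigma,\mu)$, for
every $\mu\in\mathcal P(\Aa)$, and satisfies
\[
\|W-\widetilde W\|_\infty\le C\max_{x\in\Aa}|\jet_x(\gamma*\widetilde W-E_\sigma)|.
\]
\end{lem}

We use the standard reduction to testing~\cite[Chapter~2]{Tsybakov}. Suppose
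that two priors on admissible pairs, for parameters $\theta$ and $\theta'$, give
data laws at total variation distance less than $1/2$. Then
$\Risk_\epsilon(n,K)\ge|\theta-\theta'|/2$, since a more accurate estimator would
give a test with both errors at most $1/4$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
It suffices to treat $d=1$. Take $L=2n+1$ and $M=1$, and fix $\eta$ small enough
in terms of $n$. Let $c_n=\eta^2/2$. For $\epsilon\le c_n$,
condition~\eqref{eq:regime} holds and $\theta_1=c_n\epsilon$.

Take the family in Proposition~\ref{prop:family}(b). For $s=(a,\dots,a)$, set
$\nu_a=f_s/\bar m$ and $\mu_a=\sum_im_i\delta_{x_i}/\bar m$. If
$a\in\Nn_\sigma$, Lemma~\ref{lem:cert} shows that $f_s/p_{\sigma,s}$ is itself a
certificate. So $(\nu_a,\mu_a)$ is a JKO pair for $\theta_\sigma$. The measure
$\nu_a^{\otimes n}\otimes\mu_a^{\otimes n}$ is a polynomial in $a$ of degree at
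most $2n<L$. It therefore has the same average under $\Pi_0$ and $\Pi_1$.
Drawing the $K$ pairs independently gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It is enough to bound $\Risk_\epsilon(n,K)$ below by twice each term. The first
term is Proposition~\ref{prop:sampling} in Appendix~\ref{app:sampling}. For the
second, take
\[
\eta=\epsilon^{\delta/4},\qquad M=\max\{1,n\epsilon^{d/2}/\eta\},\qquad
L=\lceil4(2A+d+1)/\delta\rceil.
\]
For small $\epsilon$, condition~\eqref{eq:regime} holds, $h\le\log R$, and
\[
\theta_1=\frac{\eta^2\epsilon}{2M}
\ge\frac{\eta^3\epsilon}2\min\Big\{1,\frac1{n\epsilon^{d/2}}\Big\}
\ge4\epsilon^{1+\delta}\min\Big\{1,\frac1{n\epsilon^{d/2}}\Big\}.
\]
Take the family in Proposition~\ref{prop:family}(a). For
$\mathbf s=(s^z)_{z\in\Gamma}$, define the probability measures
\[
\mu_{\mathbf s}=\frac1{\bar m|\Gamma|}\sum_{z,i}m_i(s^z)\,\delta_{(x_i,z)},\qquad
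\tilde\nu_{\mathbf s}(y)=\frac1{\bar m|\Gamma|}\sum_zf_{s^z}(y_1)\,\gamma(y'-z)\chi_z(y').
\]
Both are affine in $\mathbf s$. Under hypothesis $\sigma$, draw the coordinates
of $\mathbf s$ independently from $\Pi_\sigma$.

\emph{Exact pairs.} Let
$\widetilde W(y)=\sum_z(f_{s^z}/p_{\sigma,s^z})(y_1)\chi_z(y')$. The function
$\gamma*\chi_z$ has jet $(1,0)$ at $z$. The other chains contribute
$O(e^{-c\log^2R})$ to the jet of $\gamma*\widetilde W$ at $(x_i,z)$. So the jets
of $\gamma*\widetilde W-E_\sigma$ on $\Aa$ are $O(R^2\eta^L)$.
Lemma~\ref{lem:cert} and~\eqref{eq:cert} now give a JKO pair
$(\nu_{\mathbf s},\mu_{\mathbf s})$ for $\theta_\sigma$. Expand
$\widetilde W\cdot(\gamma*(\mu_{\mathbf s}/E_\sigma))$ as a double sum over
chains. The diagonal terms add up to $\tilde\nu_{\mathbf s}$, and the other
terms have total mass $O(e^{-c\log^2R})$. Hence
\[
\|\nu_{\mathbf s}-\tilde\nu_{\mathbf s}\|_1\le CR^2\eta^L.
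\]

\emph{Indistinguishability.} We have
$\bar m|\Gamma|\ge cMR^d/\log^dR\ge cn/(\eta\log^dR)$. So the derivatives of
$\mu_{\mathbf s}$ and $\tilde\nu_{\mathbf s}$ in one coordinate of $\mathbf s$
have total variation norm at most $\upsilon=C\eta\log^dR/n$. Fix the other
coordinates and expand
$\tilde\nu_{\mathbf s}^{\otimes n}\otimes\mu_{\mathbf s}^{\otimes n}$ in powers of
this one. The coefficient of degree $q$ has norm at most
$\binom{2n}q\upsilon^q$. Changing the law of this coordinate from $\Pi_0$ to
$\Pi_1$ thus changes the mixture by at most
$\sum_{q\ge L}(2n\upsilon)^q\le2(2n\upsilon)^L$.

There are at most $R^d$ coordinates. With $K$ independent populations, the two
data laws are therefore at distance at most
\[
CK\big(R^d(\eta\log^dR)^L+nR^2\eta^L\big).
\]
This tends to zero, because $n,K\le\epsilon^{-A}$ and
$\eta^L\le\epsilon^{2A+d+1}$. Hence $\Risk_\epsilon(n,K)\ge\theta_1/2$.
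\end{proof}

\subsection{Construction of the family}

The jet conditions in Proposition~\ref{prop:family} are linear in $f_s$, but
they involve $1/p_{\sigma,s}$. We show that they only test a logistic transform
of $f_s$, at points determined by the complex zeros of $p_{\sigma,s}$. These
points move with $s$. One function can therefore satisfy different conditions
for different values of $s$.

\subsubsection{Zeros of the mixture}

Let $\psi(v)=1/(1+e^{-v})$ and $\Psi(v)=(\psi(v),v\psi(v))$. For a bounded and
compactly supported $f$, set
\[
G_f(u)=\int\Psi(hy-u)f(y)\,dy\in\RR^2.
\]
For $-\ell\le j<\ell$, let $i(j)$ be the odd element of $\{j,j+1\}$, and let
$b(j)$ be the index of its triple. Define
\[
\bar u_j=h^2(j+\tfrac12)+(-1)^j\log M,\qquad
\lambda_j(s_{b(j)})=-(-1)^j\log m_{i(j)}.
\]
Thus $\lambda_j(a)$ is one of the four functions $\pm\log(1+a)$ and
$\pm\log(1-2a)$. Each is injective and bounded by $\log2$ on $[0,1/4]$. By the
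choice of $h$,
\begin{equation}\label{eq:geometry}
\bar u_{j+1}-\bar u_j\ge2\log\frac1\eta,\qquad
\frac{\bar u_j}h\in[x_j,x_{j+1}],\qquad
\Big|\frac{\bar u_j}h-x_{i(j)}\Big|=\frac{\log(1/\eta)}h.
\end{equation}

\begin{lem}[Logistic form of the constraints]\label{lem:roots}
For all $\sigma$ and $s$ there are real numbers
$u_j=\bar u_j+\lambda_j(s_{b(j)})+O(\eta^2)$ such that, whenever
$\int f=\int yf=0$,
\[
\max_i|\jet_{x_i}(\gamma*(f/p_{\sigma,s}))|\le CR^2\max_j|G_f(u_j)|.
\]
\end{lem}

\begin{proof}
Write $p_{\sigma,s}(y)=\gamma(y)Q(e^{hy})$, where
$Q(\zeta)=\sum_{|i|\le\ell}c_i\zeta^i$ and
$c_i=m_ie^{-(1+\theta_\sigma)h^2i^2/2}$. We locate the zeros of $Q$ through its
dominant terms, as in Hutchinson~\cite{Hutchinson}. The ratios
$\varrho_j=c_j/c_{j+1}$ satisfy
\[
\log\varrho_j=\bar u_j+\lambda_j(s_{b(j)})+O(t),\qquad
\frac{\varrho_j}{\varrho_{j-1}}\ge\frac{m_j^2\,e^{h^2}}{m_{j-1}m_{j+1}}\ge\frac1{4\eta^2}.
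\]
Let $F_j(z)=Q(\varrho_jz)/(c_j\varrho_j^jz^j)$. The coefficients of $1$ and $z$
in $F_j$ equal one. For $q\ge1$, those of $z^{-q}$ and $z^{1+q}$ are at most
$(4\eta^2)^q$. Hence $F_j(z)=1+z+O(\eta^2)$ in $C^1([-2,-\frac12])$, and $F_j$
has a zero $z_j=-1+O(\eta^2)$. Define $u_j$ by
$\zeta_j=\varrho_jz_j=-e^{u_j}$.

These $2\ell$ numbers are distinct, so they are all the zeros of the polynomial
$\zeta^\ell Q$, and they are simple. With $\zeta=e^{hy}$, partial fractions give
\[
\frac{m_i\gamma(y-x_i)}{E_\sigma(x_i)p_{\sigma,s}(y)}
=\frac{c_i\zeta^i}{Q(\zeta)}
=\alpha_i+\sum_j\alpha_{ij}\,\psi(hy-u_j),\qquad
\alpha_{ij}=\frac{c_i\zeta_j^i}{\zeta_jQ'(\zeta_j)},
\]
for some constants $\alpha_i$. Since
$\zeta_jQ'(\zeta_j)=c_j\zeta_j^jz_jF_j'(z_j)$, the coefficient bounds give
$|\alpha_{ij}|\le2$. Now integrate against $f$ and against $(y-x_i)f$. The
constant $\alpha_i$ drops out. The claim follows from
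$y-x_i=(hy-u_j)/h+O(R)$, $2\ell\le R$ and $m_i\ge1/2$.
\end{proof}

\subsubsection{Local interpolation}

Near each $\bar u_j$, we can prescribe the transform at all the possible
approximate positions of $u_j$, with little effect elsewhere. Let
$I_j=\{y:|hy-\bar u_j|\le1\}$. By~\eqref{eq:geometry}, these intervals are
disjoint.

\begin{lem}[Interpolation]\label{lem:interp}
Let $z=(z_{a,q})_{a\in\Nn,\,0\le q<L}$ be vectors in $\RR^2$, and let $|z|$ be
their largest norm. There is a function $\Delta_j=\Delta_j[z]$, linear in $z$
and supported in $I_j$, such that:
\begin{itemize}
\item[(i)] $\|\Delta_j\|_\infty\le Ch|z|$ and $\int\Delta_j=\int y\Delta_j=0$;
\item[(ii)] $G_{\Delta_j}^{(q)}(\bar u_j+\lambda_j(a))=z_{a,q}$ for all $a$ and
$q$, and $|G^{(L)}_{\Delta_j}(u)|\le C|z|$ for $|u-\bar u_j|\le1$;
\item[(iii)] $|G_{\Delta_j}(u)|\le C|z|\,e^{-L|u-\bar u_j|/2}$ for
$|u-\bar u_j|\ge2$.
\end{itemize}
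\end{lem}

\begin{proof}
On $[-1,1]$, consider the functions
\[
e^{kv},\quad ve^{kv}\quad(|k|<L),\qquad
\psi^{(q)}(v-\lambda_j(a)),\quad v\psi^{(q)}(v-\lambda_j(a))\quad(a\in\Nn,\ q<L).
\]
They are linearly independent. Indeed, a linear relation has the form
$H_1(e^v)+vH_2(e^v)=0$ with $H_1,H_2$ rational. Continuing it analytically and
shifting $v$ by $2\pi\mathrm i$ gives $H_2=H_1=0$. As a function of $e^v$,
$\psi^{(q)}(v-\lambda_j(a))$ has a single pole, of order exactly $q+1$, at
$-e^{\lambda_j(a)}$. These poles are nonzero and distinct for distinct $a$, so
all coefficients vanish.

The components of the $\Psi^{(q)}(v-\lambda_j(a))$ are obtained from the second
group of functions by an invertible triangular change of basis. So there is
$\Xi$ on $[-1,1]$, linear in $z$, which is orthogonal to the first group and
satisfies
\[
(-1)^q\int_{-1}^1\Psi^{(q)}(v-\lambda_j(a))\,\Xi(v)\,dv=z_{a,q}.
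\]
Only four such linear systems occur, and they depend only on $L$. We can thus
take $\|\Xi\|_\infty\le C|z|$. The function $\Delta_j(y)=h\,\Xi(hy-\bar u_j)$
satisfies (i) and (ii).

For (iii), let $u'=u-\bar u_j$. Expand $\psi(v-u')$ as a geometric series in
$e^{v-u'}$ if $u'\ge2$, and in $e^{u'-v}$ if $u'\le-2$. By orthogonality, the
terms of degree less than $L$ contribute nothing to either component. The
remainder contributes at most $C|z||u'|e^{-L|u'|}$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:family}}

We start from one exact affine family for each potential, and then merge the
two.

\paragraph{Two exact families.}
Apply Lemma~\ref{lem:cert} in dimension one, first to $w^\circ$ with $\sigma=0$,
and then to the result with $\sigma=1$. This gives certificates $w_0,w_1$,
independent of $s$, with
\[
\|w_0-w^\circ\|_\infty=o(1),\qquad\|w_1-w_0\|_\infty\le Ct,\qquad
\jet_{x_i}(\gamma*w_\sigma-E_\sigma)=0.
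\]
The difference of the two families is
\[
\xi_s=w_1p_{1,s}-w_0p_{0,s}=\sum_im_i\,\xi^i,\qquad
\xi^i=\gamma(\cdot-x_i)\Big(\frac{w_1}{E_1(x_i)}-w_0\Big).
\]
We have $|\xi^i|\le Ct\,\gamma(\cdot-x_i)$. The identity
$\int y\gamma(y-x)w(y)\,dy=x(\gamma*w)(x)+(\gamma*w)'(x)$ and the jet conditions
give $\int\xi^i=0$ and $\int y\xi^i=\theta_1x_i$. Since $\sum_im_ix_i=0$, we get
$\int\xi_s=\int y\xi_s=0$.

\paragraph{Size of the transform.}
We claim that, for $|u-\bar u_j|\le1$ and $0\le q\le L$,
\begin{equation}\label{eq:Gxi}
|G^{(q)}_{\xi^i}(u)|\le Cth\,\big(e^{-|i-j|}+1/R\big).
\end{equation}
For $i\le j$, use the bound $|\Psi^{(q)}(v)|\le Che^{v/h}$, valid on $\RR$ when
$h\ge2$. Together with~\eqref{eq:geometry}, it bounds the left side by
$Cth\,e^{x_i-u/h}\le Cth\,e^{-h(j-i)}$. For $i>j$, write
$\Psi(v)=(1,v)+\widetilde\Psi(v)$, where
$|\widetilde\Psi^{(q)}(v)|\le Che^{-v/h}$. The affine part contributes the
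constant $(0,h\theta_1x_i)$ to $G_{\xi^i}$, and its norm is at most $th/R$. The
other part contributes at most $Cth\,e^{-h(i-j-1)}$. This proves the claim.

Summing over $i$ gives $|G_{\xi_s}^{(q)}(u)|\le CMth=C\eta^2h$ for the same $u$
and $q$.

\paragraph{The merged family.}
In both cases we set
\[
f_s=w_0p_{0,s}+\Delta,\qquad\Delta=\sum_j\Delta_j[z^j],
\]
with data $z^j$ that are affine in $s$ and satisfy $|z^j|\le C\eta^2h$. Then
$f_s$ is affine in $s$ and has integral $\bar m$. Moreover,
\begin{equation}\label{eq:merge}
f_s/p_{\sigma,s}=w_\sigma+(\Delta-\sigma\xi_s)/p_{\sigma,s}.
\end{equation}
By~\eqref{eq:geometry}, each point of $I_j$ is within $(\log(1/\eta)+1)/h$ of
the atom $x_{i(j)}$. Since $h^2\ge2\log(1/\eta)$, this gives
$p_{\sigma,s}\ge c\eta$ on $I_j$. Hence
$|\Delta|/p_{\sigma,s}\le C\eta h^2=o(1)$, while $|\xi_s|/p_{\sigma,s}\le Ct$. It
follows that $\|f_s/p_{\sigma,s}-w^\circ\|_\infty=o(1)$. In particular
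$f_s\ge0$, because $w^\circ\ge1/2$ on $[-R,R]$.

By~\eqref{eq:merge} and Lemma~\ref{lem:roots},
\begin{equation}\label{eq:residual}
e_{\sigma,s}\le CR^2\max_j|G_\Delta(u_j)-\sigma G_{\xi_s}(u_j)|.
\end{equation}
By Lemma~\ref{lem:interp}(iii) and~\eqref{eq:geometry},
\begin{equation}\label{eq:cross}
|G_\Delta(u_j)-G_{\Delta_j}(u_j)|\le C\eta^L\max_{j'}|z^{j'}|.
\end{equation}

\paragraph{Case (a).}
Choose
\[
z^j_{a,q}=\sigma(a)\,G^{(q)}_{\xi_s}(\bar u_j+\lambda_j(a)).
\]
These data are affine in $s$ and do not depend on the hypothesis. Let
$s\in\Nn_\sigma^{\ell/3}$, so that $\sigma(s_{b(j)})=\sigma$ for every $j$. Then
$G_{\Delta_j}-\sigma G_{\xi_s}$ vanishes to order $L$ at
$\bar u_j+\lambda_j(s_{b(j)})$, and its $L$th derivative is bounded nearby. Its
value at $u_j$ is therefore $O(\eta^{2L})$. Now~\eqref{eq:residual}
and~\eqref{eq:cross} give (a).

A coordinate $s_b$ affects three weights, and
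$\|\Delta_j[z]\|_1\le C|z|$. Summing~\eqref{eq:Gxi} over $j$ gives
$\|\partial_{s_b}f_s\|_1\le4+Cth\le C$.

\paragraph{Case (b).}
For $a\in\Nn$, let $u_j(a)$ and $\xi_a$ correspond to $s=(a,\dots,a)$ and
$\sigma=\sigma(a)$. Take $z^j_{a,q}=0$ for $q\ge1$, and consider the linear map
\[
(z^j_{a,0})_{j,a}\longmapsto\big(G_\Delta(u_j(a))\big)_{j,a}.
\]
By Lemma~\ref{lem:interp}(ii) and~\eqref{eq:cross}, it differs from the identity
by $O(\eta^L)$ in the $\ell^\infty$ operator norm. We can thus solve
\[
G_\Delta(u_j(a))=\sigma(a)\,G_{\xi_a}(u_j(a))\qquad\text{for all }j,a,
\]
with $|z^j|\le C\eta^2h$. Then~\eqref{eq:residual} gives (b). Here $\Delta$ does
not depend on $s$, so $\|\partial_{s_b}f_s\|_1\le4$. \qed

\section{A matching estimator}\label{sec:upper}

We return to the original coordinates and to general features. The estimator
takes its curvature from the unregularized Fenchel--Young loss. The entropic
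model is used only to estimate the bias of that loss.

\subsection{Bias-corrected gap minimization}

The pooled unregularized loss is the convex function
\[
\Jh(\theta)=\frac1{nK}\sum_{k,i}\Big(V_\theta(X_i^k)-\min_xc_\theta(x,Y_i^k)\Big),
\qquad
\nabla\Jh(\theta)=\frac1{nK}\sum_{k,i}\big(\phi(X_i^k)-\phi(T_\theta^{-1}Y_i^k)\big).
\]
Write $\nabla\phi$ for the $S\times d$ Jacobian, and define the Taylor remainder
\[
g_\theta(x,y)=\phi(T_\theta^{-1}y)-\phi(x)
-\nabla\phi(x)\,[\nabla T_\theta(x)]^{-1}(y-T_\theta x).
\]
This function is jointly $C^2$, and both $g_\theta$ and $\partial_yg_\theta$
vanish at $y=T_\theta x$. Differentiating $g_\theta(x,T_\theta x)=0$ shows that
$\partial_\theta g_\theta$ vanishes there too. Also
$\partial_\theta D_\theta=\phi(x)-\phi(T_\theta^{-1}y)$. Hence, on
$\Theta\times\Zz^2$,
\begin{equation}\label{eq:g}
|g_\theta|\le CD_\theta,\qquad
|\partial_\theta g_\theta|+|\partial_\theta D_\theta|\le C\sqrt{D_\theta}.
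\end{equation}
Let $\pi^k$ be the optimal coupling of the $k$th pair. By
Lemma~\ref{lem:opt}(ii), the last term of $g_{\theta^\star}$ has mean zero under
$\pi^k$, and
\begin{equation}\label{eq:bias}
\EE\nabla\Jh(\theta^\star)=-B,\qquad
B=\frac1K\sum_k\int g_{\theta^\star}\,d\pi^k,\qquad|B|\le C\epsilon.
\end{equation}
For $\epsilon=0$, we have $X=T_{\theta^\star}^{-1}Y$ under $\pi^k$,
so~\eqref{eq:bias} holds with $B=0$.

\paragraph{The estimator.}
For $\epsilon>0$, we estimate $B$ population by population:
\[
\widehat B(\theta)=\frac1{nK}\sum_{k,j}\hat b^k_\theta(Y_j^k),\qquad
\hat b_\theta^k(y)=\frac{\sum_ig_\theta(X_i^k,y)\,\kappa_\theta(X_i^k,y)}
{1+\sum_i\kappa_\theta(X_i^k,y)}.
\]
Let $\hat\theta_0\in\argmin_\Theta\Jh$. Suppose that
\begin{equation}\label{eq:correct}
nK\epsilon^2\ge1\qquad\text{and}\qquad n\epsilon^{d/2}\ge\log(en).
\end{equation}
In that case, solve the convex problems
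\[
\hat\theta_{m+1}\in\argmin_{\theta\in\Theta}
\big\{\Jh(\theta)+\langle\widehat B(\hat\theta_m),\theta\rangle\big\}
\]
and return the iterate with $m=\lceil\log_2(nK)\rceil$. Otherwise return
$\hat\theta_0$. Call the output $\hat\theta$.

\begin{thm}[Upper bound]\label{thm:upper}
Under Assumption~\ref{ass}, there are $C,\epsilon_0>0$ such that, for all
$0\le\epsilon\le\epsilon_0$, all $n,K\ge1$ and all admissible pairs, with
probability at least $3/4$,
\[
|\hat\theta-\theta^\star|\le C\left(\frac1{\sqrt{nK}}
+\epsilon\min\Big\{1,\frac{\log(en)}{n\epsilon^{d/2}}\Big\}\right).
\]
For $\epsilon=0$ the second term is absent.
\end{thm}

\begin{proof}
Since $\Theta$ is bounded, we may assume that $nK$ is large.
By~\eqref{eq:bias} and Chebyshev's inequality,
$|\nabla\Jh(\theta^\star)+B|\le C/\sqrt{nK}$ with probability at least $0.95$. On
this event and that of Proposition~\ref{prop:curv},
\[
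|\hat\theta_0-\theta^\star|\le C\big((nK)^{-1/2}+\epsilon\big).
\]
This proves the theorem when~\eqref{eq:correct} fails.

Assume~\eqref{eq:correct}, and set
$\rho=(nK)^{-1/2}+\epsilon^{1-d/2}\log(en)/n\le2\epsilon$. Apply Markov's
inequality to both parts of Proposition~\ref{prop:bias}, each with failure
probability $0.05$. On the intersection of the four events,
\[
|\hat\theta_{m+1}-\theta^\star|
\le C|\nabla\Jh(\theta^\star)+\widehat B(\hat\theta_m)|
\le C\rho+C\epsilon^{1/4}|\hat\theta_m-\theta^\star|
\]
whenever $|\hat\theta_m-\theta^\star|\le\sqrt\epsilon$. For small $\epsilon_0$,
this condition holds at $m=0$, it is preserved by the recursion, and
$C\epsilon^{1/4}\le1/2$. So $|\hat\theta_m-\theta^\star|\le2C\rho+2^{-m}$.
\end{proof}

\subsubsection{Curvature}

The curvature of $\Jh$ comes from displacing particles, so it does not
deteriorate as $\epsilon\to0$.

\begin{prop}[Uniform curvature]\label{prop:curv}
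If $\epsilon\le\epsilon_0$ and $nK\ge C$, the following holds with probability
at least $0.95$. For every $v\in\RR^S$, every minimizer $\theta$ of
$\Jh+\langle v,\cdot\rangle$ on $\Theta$ satisfies
$|\theta-\theta^\star|\le C|\nabla\Jh(\theta^\star)+v|$.
\end{prop}

\begin{proof}
Let $H_\theta=\frac12\nabla\phi\,[\nabla T_\theta]^{-1}\nabla\phi^\top$. The
Hessian $\nabla^2\Jh(\theta)$ is the average of the matrices
$H_\theta(T_\theta^{-1}Y_i^k)$. It is positive semidefinite and Lipschitz in
$\theta$. Under $\pi^k$ we have $\EE|T_{\theta^\star}^{-1}Y-X|\le C\sqrt\epsilon$.
So~\eqref{eq:nondeg} gives
$\EE\nabla^2\Jh(\theta^\star)\succeq(c\beta-C\sqrt\epsilon)I$.

By Chebyshev's inequality, with probability at least $0.95$, we have
$\nabla^2\Jh\succeq cI$ at all points of $\Theta$ within a fixed distance of
$\theta^\star$. Since $\Theta$ is bounded and convex, integration along segments
gives
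\[
\langle\nabla\Jh(\theta)-\nabla\Jh(\theta^\star),\theta-\theta^\star\rangle
\ge c|\theta-\theta^\star|^2\qquad\text{on }\Theta.
\]
As in the stability theorem of~\cite{APP}, we conclude with the optimality
condition $\langle\nabla\Jh(\theta)+v,\theta-\theta^\star\rangle\le0$.
\end{proof}

\subsubsection{Bias estimation}

The function $\hat b_\theta^k$ is a regularized self-normalized importance
sampling estimate; see~\cite{Agapiou} for the usual bounds of order $1/n$ on the
bias. Its linear fluctuations average out across populations. Its own bias does
not, and this produces the floor.

\begin{prop}[Accuracy of the correction]\label{prop:bias}
For $0<\epsilon\le1$,
\[
\EE|\widehat B(\theta^\star)-B|\le C\Big(\frac1{\sqrt{nK}}
+\frac{\epsilon^{1-d/2}\log(en)}n\Big),\qquad
\EE\sup_{\theta\in\Theta,\ |\theta-\theta^\star|\le\sqrt\epsilon}
|\partial_\theta\widehat B(\theta)|\le C\epsilon^{1/4}.
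\]
\end{prop}

\begin{proof}
Fix a population and a point $y$. Let $p=p(y)$ and $w$ be as in
Lemma~\ref{lem:opt}, at $\theta^\star$. Write $g_i,D_i,\kappa_i$ for the values
at $(\theta,X_i,y)$, and add an index $0$ with $g_0=0$, $D_0=0$, $\kappa_0=1$.
Let $\langle\cdot\rangle$ be the average over $0\le i\le n$ with weights
proportional to $\kappa_i$. Then
\begin{equation}\label{eq:gibbs}
\hat b_\theta=\langle g\rangle,\qquad
\langle e^{D/\epsilon}\rangle=\frac1{q_\theta}\le n+1,\qquad
q_\theta=\frac1{n+1}\sum_{i=0}^n\kappa_i.
\end{equation}

\emph{First bound.} Take $\theta=\theta^\star$ and $\Lambda=\log(en)$. Set
\[
b=\frac{\EE[g_1\kappa_1]}p,\qquad
U=\frac1n\sum_{i=1}^n(g_i-b)\kappa_i,\qquad
\hat p=\frac1n\sum_{i=0}^n\kappa_i,\qquad
\mathsf r=\hat b-b-\frac Up.
\]
Then $\int b\,d\nu=\int g_{\theta^\star}d\pi$. From $(\hat b-b)\hat p=U-b/n$ we get
\begin{equation}\label{eq:rem}
p\,\mathsf r=-b/n+(\hat b-b)(p-\hat p).
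\end{equation}
By~\eqref{eq:g}, \eqref{eq:gibbs} and Jensen's inequality,
$|\hat b|\le C\epsilon\Lambda$ and
$p|b|\le\EE[|g_1|\kappa_1]\le C\epsilon p\log(1/p)$. We claim that
\begin{equation}\label{eq:rembound}
p\,\EE|\mathsf r|\le C\epsilon\Lambda/n.
\end{equation}
If $np\le1$, this follows from the definition of $\mathsf r$, the triangle
inequality and $p\log(1/p)\le\Lambda/n$.

If $np>1$, then $|b|\le C\epsilon\Lambda$ and $\|\hat p-p\|_{L^2}^2\le2p/n$. Since
$\kappa^2\log^2\kappa\le C\kappa$ on $(0,1]$, we also have
$\|U\|_{L^2}\le C\epsilon\Lambda\sqrt{p/n}$. So~\eqref{eq:rem} gives
$p\|\hat b-b\|_{L^2}\le C\epsilon\Lambda\sqrt{p/n}$. Using~\eqref{eq:rem} again,
with the Cauchy--Schwarz inequality, proves~\eqref{eq:rembound}.

The error $\widehat B(\theta^\star)-B$ is a sum of three terms.
\begin{itemize}
\item The first is $\widehat B(\theta^\star)-K^{-1}\sum_k\int\hat b^k\,d\nu^k$.
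Given the $X_i^k$, it is an average of $nK$ independent, centered and bounded
vectors.
\item The second is $K^{-1}\sum_k\int U^k\,dw^k$. It is also such an average,
because $\int\kappa_{\theta^\star}(x,\cdot)\,dw^k\le1$.
\item The third is $K^{-1}\sum_k\int\mathsf r^k\,d\nu^k$.
By~\eqref{eq:rembound}, its expected norm is at most
$C\epsilon\Lambda\max_kw^k(\Zz)/n$.
\end{itemize}
Lemma~\ref{lem:opt}(ii) now gives the first bound.

\emph{Second bound.} We have
$\partial_\theta\hat b_\theta=\langle\partial_\theta g\rangle
-\epsilon^{-1}\operatorname{Cov}(g,\partial_\theta D)$, with the covariance
taken under $\langle\cdot\rangle$. By~\eqref{eq:g}, \eqref{eq:gibbs} and Jensen's
inequality,
\[
|\partial_\theta\hat b_\theta|
\le C\sqrt\epsilon\,\langle1+(D/\epsilon)^{3/2}\rangle
\le C\sqrt\epsilon\,\langle e^{D/(4d\epsilon)}\rangle
\le C\sqrt\epsilon\,q_\theta^{-1/(4d)}.
\]
By~\eqref{eq:g}, $\sqrt{D_\theta}$ is Lipschitz in $\theta$. For
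$|\theta-\theta^\star|\le\sqrt\epsilon$ we thus have
$D_\theta\le2D_{\theta^\star}+C\epsilon$, and hence
$q_\theta\ge cq_{\theta^\star}^2$. Next, $u^\kappa\le1-\kappa(1-u)$ for
$u,\kappa\in[0,1]$, so at $\theta^\star$
\[
\EE\frac1{q_{\theta^\star}}=(n+1)\int_0^1(\EE u^{\kappa_1})^n\,du
\le(n+1)\int_0^1(1-p(1-u))^n\,du\le\frac1p.
\]
Integrating in $y\sim\nu$ and using Jensen's inequality once more, the expected
supremum is at most $C\sqrt\epsilon\,w(\Zz)^{1/(2d)}\le C\epsilon^{1/4}$.
\end{proof}

\subsection{Relation to the sharpened loss}

For one population in the model~\eqref{eq:example}, the two bounds identify the
best constant in front of $n^{-1/2}$:
\[
\sup_{n\ge1}\sqrt n\,\Risk_\epsilon(n,1)=\epsilon^{-(d/4-1)_++o(1)}
\qquad(\epsilon\to0).
\]
The upper estimate follows from Theorem~\ref{thm:upper}, and the lower one is
Theorem~\ref{thm:lower} at $n=\lceil\epsilon^{-d/2}\rceil$. This improvement over
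$e^{C/\epsilon}$ requires a change of estimator. For empirical snapshots
$\hat\nu,\hat\mu$ and a weight $r>0$, the sharpened objective of~\cite{APP} is
\[
\Jh^\sharp_r(\theta)=\langle V_\theta,\hat\mu\rangle-\min_{\mu'}
\big\{\langle V_\theta,\mu'\rangle+W^2_{2,\epsilon}(\mu',\hat\nu)
+r\,\KL(\mu'\mid\hat\mu)\big\}.
\]

\begin{prop}[The sharpened estimator needs exponentially many samples]
\label{prop:sharp}
Consider~\eqref{eq:example} with $d=K=1$ and small $\epsilon>0$. There is an
admissible JKO pair for $\theta^\star=1$ with the following property. If
$n\le e^{1/(16\epsilon)}$, then with probability at least $1-2^{1-n}-n^{-1/2}$,
none of the functions $\Jh_r^\sharp$, $r>0$, has a minimizer in $(0,2)$.
\end{prop}

\begin{proof}
Let $z\in[0,1/2]$ be a global maximizer of
$F(u)=e^{-u^2/(2\epsilon)}+e^{-(1-u)^2/(2\epsilon)}$. Since $F(0)>1$, we have
$z\le1/4$ for small $\epsilon$. Take $\nu$ uniform on $\{0,1\}$, and $\mu$
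uniform on the two points $x_0=z/2$ and $x_1=(1-z)/2$. Then
$\int\kappa_1(x,\cdot)\,dw=F(2x)/F(z)\le1$, so this is a JKO pair for
$\theta^\star=1$. It is admissible because $4\int x^2d\mu\ge9/32$.

With the stated probability, $\hat\mu$ charges both atoms and
$\hat\mu(x_0)\ne\hat\nu(0)$. On this event, suppose that $\theta\in(0,2)$
minimizes $\Jh_r^\sharp$. The inner minimizer $\mu'$ is unique and supported on
$\{x_0,x_1\}$. Stationarity gives $\langle\phi,\mu'-\hat\mu\rangle=0$, so
$\mu'=\hat\mu$. The KL term has zero derivative there. By convexity, $\hat\mu$
therefore minimizes the JKO objective among measures on $\{x_0,x_1\}$.

By the proof of Lemma~\ref{lem:opt}(i), there is then a coupling $\pi$ of
$\hat\mu$ and $\hat\nu$ with
$\pi(x\mid y)\propto\hat\mu(x)e^{-c_\theta(x,y)/\epsilon}$. The counts differ, so
$\pi(x_{1-y},y)\ge1/n$ for some $y\in\{0,1\}$. Since also $\hat\mu(x_y)\ge1/n$,
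\[
c_\theta(x_{1-y},y)-c_\theta(x_y,y)\le2\epsilon\log n\le1/8.
\]
The left side equals $(1-2z)(1+\theta)/4$ if $y=0$, and $(1-2z)(3-\theta)/4$ if
$y=1$. Both exceed $1/8$ for $\theta\in(0,2)$, a contradiction.
\end{proof}

On the same pair, the estimator of Theorem~\ref{thm:upper} has error
$O(n^{-1/2})$, uniformly in small $\epsilon$.

\section{Conclusion}

In the entropic JKO model, the size of each snapshot matters separately from
the total amount of data. With polynomial sample sizes, and up to factors
$\epsilon^{o(1)}$, an accuracy $\rho\ll\epsilon$ requires $nK\ge\rho^{-2}$
particles in total and $n\ge\epsilon^{1-d/2}/\rho$ in each snapshot. These
numbers also suffice. The second requirement is absent at $\epsilon=0$.

The results have limits. The upper bound assumes smooth features and a
nondegenerate gradient, and its constant depends on the dimension, whereas the
theorem of~\cite{APP} allows continuous features. Theorem~\ref{thm:lower} loses
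a factor $\epsilon^\delta$ and is restricted to polynomial $n$ and $K$.
Theorem~\ref{thm:exact} has no restriction on $K$, but we have not determined
the best $c_n$. Finally, our populations have unrelated initial conditions. It
is open whether the floor persists when the $K$ pairs are consecutive steps of
one trajectory.

\appendix

\section{From jets to certificates}\label{app:cert}

We first correct the jets, and then check the inequality between the atoms.

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Look for $W$ in the form
\[
W(y)=\widetilde W(y)+\sum_{x\in\Aa}
\big(\alpha_x+\langle\alpha'_x,y-x\rangle\big)\one_{\{|y-x|_\infty\le1\}}.
\]
The term indexed by $x$ changes $\jet_x(\gamma*W)$ by a fixed invertible
diagonal matrix applied to $(\alpha_x,\alpha_x')$. The points of $\Aa$ are
separated by at least $\min\{h,\log R\}$, which tends to infinity. So the
interactions between different points form an operator of $\ell^\infty$ norm
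$o(1)$. A Neumann series gives $W$ with $\jet_x(\gamma*W-E_\sigma)=0$ on $\Aa$,
and with the stated bound.

The jets of $\gamma*W^\circ-E_\sigma$ on $\Aa$ are $o(1)$. Hence
$\|W-W^\circ\|_\infty\le Cc_0+o(1)$. Since $W^\circ\ge1/2$ on the support of the
correction, $W\ge0$ for small $c_0$.

Let $F=\gamma*\chi$. This function is even and strictly decreasing on
$[0,\infty)$, it has Gaussian tails, and $F(0)=1$, $F''(0)<0$. In coordinates
$v$ centered at an atom, $\gamma*W-E_\sigma$ is within $Cc_0+o(1)$, in $C^2$ of
the unit ball, of
\[
\tfrac12\big(1+F(v_1)\big)\prod_{l\ge2}F(v_l)-1.
\]
This function has a uniformly negative Hessian on a ball of fixed radius $r_0$.
For small $c_0$, the function $\gamma*W-E_\sigma$ is therefore concave on that
ball. Its jet at the center is zero, so it is nonpositive there. Outside these
balls, $\gamma*W^\circ\le1-c+o(1)$, where $c>0$ depends only on $d$ and $r_0$.
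Hence $\gamma*W<1\le E_\sigma$ there, for small $c_0$.
\end{proof}

\section{The sampling term}\label{app:sampling}

The first term of Theorem~\ref{thm:lower} comes from a scale family. The only
difficulty is to realize it by exact JKO pairs on a compact domain.

\begin{prop}[Two-point bound]\label{prop:sampling}
In the setting of Theorem~\ref{thm:lower}, $\Risk_\epsilon(n,K)\ge c/\sqrt{nK}$
for an absolute constant $c>0$.
\end{prop}

\begin{proof}
It suffices to treat $d=1$, in the rescaled coordinates. Let
$a=1+\theta\in[1,3/2]$. Let $k_a(x,\cdot)$ be the Gaussian density with mean
$ax$ and variance $a$, and set $\mathsf Kw(x)=\int k_a(x,y)w(y)\,dy$. The kernel
$k_a$ equals $\gamma(x-y)/E_\theta(x)$ times a positive function of $y$. So the
certificate condition can be written $\mathsf Kw\le1$, with equality on
$\operatorname{supp}\mu$, and then $\nu=w\int k_a(x,\cdot)\,d\mu(x)$. In this
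proof, set
\[
m=4A+2,\qquad h=(m\log R)^{-1/2},\qquad\Aa=h\mathbb Z\cap[-R/2,R/2].
\]
Constants in the next two steps may depend on $A$.

\paragraph{A nearly constant certificate.}
Let $\omega=R^{-21m}$ and
\[
w^*(y)=1-\omega\Big(1-e^{2\pi^2/(ah^2)}\cos\frac{2\pi y}{ah}\Big).
\]
Then $\|w^*-1\|_\infty\le2R^{-m}$, and
\[
\mathsf Kw^*(x)=1-\omega\Big(1-\cos\frac{2\pi x}h\Big)
\le1-\omega\operatorname{dist}(x,h\mathbb Z)^2.
\]
We now truncate $w^*$ to $[-R,R]$. Let $F_0(x)=(\sin(\pi x/h)/(\pi x/h))^4$ and
$F_1(x)=xF_0(x)$. Their jets at $0$ are $(1,0)$ and $(0,1)$, and their jets at
the other points of $h\mathbb Z$ vanish. Their Fourier transforms are bounded
and supported in $[-4\pi/h,4\pi/h]$. The operator $\mathsf K$ maps
$e^{\mathrm i\xi y/a}$ to $e^{-\xi^2/(2a)}e^{\mathrm i\xi x}$. So every translate
of $F_0$ or $F_1$ is the image under $\mathsf K$ of a real function bounded by
$R^C$.

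This gives a linear map $\mathcal E:\ell^\infty(\Aa;\RR^2)\to L^\infty(\RR)$, of
norm at most $R^C$, such that $\mathsf K\mathcal Ez$ has jets $z$ on $\Aa$ and
zero jets on $h\mathbb Z\setminus\Aa$. Let $\mathcal Tf$ be the jets of
$\mathsf K(f\one_{\{|y|>R\}})$ on $\Aa$. Since $|ax|\le3R/4$ on $\Aa$, we have
$\|\mathcal T\|\le Ce^{-cR^2}$. The equation $z=\mathcal T(w^*+\mathcal Ez)$ thus
has a solution with $\|\mathcal Ez\|_\infty\le Ce^{-cR^2}$. Set
\[
\bar w=w^*+\mathcal Ez>0,\qquad w=\bar w\,\one_{[-R,R]}.
\]

Let $x_0$ be a lattice point nearest to $x$. If $x_0\in\Aa$, then
$\mathsf Kw-\mathsf Kw^*$ has zero jet at $x_0$, and its second derivative is
$O(e^{-cR^2})$ between $x_0$ and $x$. This is much smaller than $\omega$, so
$\mathsf Kw(x)\le1$, with equality at $x_0$. If $x_0\notin\Aa$, the same argument
applies to $\mathsf K\bar w$, and $\mathsf Kw\le\mathsf K\bar w$. So $w$ certifies
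every $\mu\in\mathcal P(\Aa)$, and $|w-1|\le3R^{-m}$ on $[-R,R]$.

\paragraph{The pairs.}
Fix a probability density $\rho$ with
$\sqrt\rho\in C_c^\infty(-\frac12,\frac12)$ and $4\int x^2\rho>0.3$. Let
$\rho_R=\rho(\cdot/R)/R$, and let $\mu$ be proportional to
$\sum_{x\in\Aa}h\rho_R(x)\delta_x$. This measure does not depend on $a$, and it
is admissible for large $R$.

The Fourier transform of $x\mapsto\rho_R(x)k_a(x,y)$ at frequency $\xi$ is
bounded by
\[
C\int|\hat\rho(R\xi')|\,e^{-(\xi-\xi')^2/3}\,d\xi'
\le C\big(e^{-\xi^2/12}+(R|\xi|)^{-m}\big).
\]
Apply the Poisson summation formula to this function and to $\rho_R$. Uniformly
in $y$, this gives
\[
\int k_a(x,y)\,d\mu(x)=\int k_a(x,y)\rho_R(x)\,dx+O(R^{-m}).
\]
Let $X\sim\rho$ and let $G$ be an independent standard Gaussian. The first
snapshot $\nu_a=w\int k_a(x,\cdot)\,d\mu(x)$ is then within $CR^{1-m}$, in total
variation, of the law $\bar\nu_a$ of $aRX+\sqrt a\,G$.

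\paragraph{Testing.}
The squared Hellinger distance between the laws of $(aX,\sqrt a\,G)$ and $(X,G)$
is at most $C(a-1)^2$, with $C$ absolute. By data processing, the same bound
holds for $\bar\nu_a$ and $\bar\nu_1$. Take $a-1=c/\sqrt{nK}$ with a small
absolute $c$, and use the same pair in all $K$ populations. The two data laws
are at total variation distance at most $1/4+CnKR^{1-m}$. This is less than
$1/2$ for small $\epsilon$, because $nK\le\epsilon^{-2A}$.
\end{proof}

\end{document}
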